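# Two Survivable Clusters of Almost Every Size in Highly Connected Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the feasibility question behind survivable node clustering: when can a network be divided into 2-connected clusters with given hubs and given sizes? We treat the case of two clusters, in which at most $h$ nodes of each cluster are prescribed and no other compatibility relations are imposed. We prove that there is a constant $c=c(h)$ with the following property. Every $K$-connected network with $n$ nodes and $K\ge c$ can be partitioned into two 2-connected clusters which contain their prescribed nodes and have exactly $t$ and $n-t$ nodes, for all but at most $cn/K$ values of $t$. The required connectivity does not depend on $n$ or on the maximum degree. The partitions are nested, and for fixed $h$ they can be found in polynomial time. For $h\ge2$ the order $n/K$ is best possible.

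**Key Words:** Network Design, Clustering, Survivability, Győri–Lovász Theorem, Connectivity

## 1. Introduction

In a two-level telecommunication network, the nodes are grouped into local networks, or clusters, which communicate through their hubs. A cluster survives any single internal failure if it induces a 2-connected subgraph of the physical network. The planner also wants to choose the hubs and to control the number of nodes in each cluster.

Park et al. (2000) formulated this node clustering problem and solved real instances by column generation. Their model combines a connectivity constraint, a double hub constraint, size bounds and compatibility relations. They observed that even deciding whether a single feasible cluster exists is NP-complete. This raises a structural question: which property of the physical network guarantees that survivability, hub locations and sizes can be obtained together?

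If the clusters need only be connected and each has one hub, the answer is classical. Győri (1978) and Lovász (1977) proved that a $q$-connected graph has a partition into $q$ connected parts with any prescribed roots and sizes. Hajiaghayi et al. (2026) recently gave a polynomial algorithm for this theorem.

Less is known for survivable clusters. Thomassen (1983) and Hajnal (1983) proved that a graph of sufficiently high connectivity splits into two $k$-connected parts; see also Kühn and Osthus (2003). Those theorems do not prescribe the sizes of the parts. Ma and Wu (2026) control the sizes exactly, with a degree condition on the parts in place of connectivity. Random sampling gives highly connected parts when the connectivity grows polylogarithmically with the number of nodes, see Censor-Hillel et al. (2014). It fails for fixed connectivity, because a long network has so many cuts that a random cluster misses one of them. The work closest to ours in method is the chain decomposition of 4-connected graphs by Curran et al. (2005). It is a 2-connected analogue of the $st$-numbering of Lempel et al. (1967), but it does not control the sizes of its steps.

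In this paper we show that fixed connectivity gives two survivable clusters with prescribed hubs and almost any prescribed size. In a $K$-connected network with $n$ nodes, only $O(n/K)$ sizes can fail, and this order is attained. To our knowledge, it has not previously been shown that fixed connectivity gives even two 2-connected parts of nearly equal size.

We order the nodes in groups so that every initial segment and every final segment is 2-connected. A group that contains a dense subgraph can always be split. We start from a small backbone and insert the other nodes. If many of them have their neighbors in one group, they create a dense subgraph and split that group. Hence almost all of them have their neighbors spread over several groups, and each such node can form a group by itself.

Section 2 states the result. Section 3 proves the splitting and insertion steps, and Section 4 combines them. Section 5 gives worst-case instances, and Section 6 contains concluding remarks.

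## 2. Formulation

Let $G=(V,E)$ be the physical graph. It is finite and simple, and $n=|V|$. A graph is *$k$-connected* if it has more than $k$ nodes and remains connected whenever fewer than $k$ nodes are deleted. A node set is called $k$-connected if the subgraph it induces is. A 2-connected cluster is also 2-edge-connected.

We are given disjoint nonempty sets $H_1,H_2\subseteq V$ of at most $h$ nodes each, called the *hubs*. The double hub constraint is the case $h=2$. A *survivable clustering* is a partition $(V_1,V_2)$ of $V$ into 2-connected sets with $H_1\subseteq V_1$ and $H_2\subseteq V_2$. Its *size* is $|V_1|$.

A *chain* on a set $Y\subseteq V$ is an ordered partition $(C_1,\dots,C_m)$ of $Y$ into $m\ge2$ nonempty *cells* such that

$$H_1\subseteq C_1,\qquad H_2\subseteq C_m, \tag{2.1}$$

$$C_1\cup\dots\cup C_i\ \text{ and }\ C_{i+1}\cup\dots\cup C_m\ \text{ are 2-connected for all } 1\le i<m. \tag{2.2}$$

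The sets in (2.2) are the *prefixes* and *suffixes* of the chain. The *defect* of a chain is the total number of nodes in cells having at least two nodes. Both end cells have at least three nodes, so they count toward the defect.

**Theorem.** *For every $h\ge1$ there is a constant $c=c(h)$ such that the following holds. If $G$ is $K$-connected with $K\ge c$, then for all disjoint nonempty hub sets $H_1,H_2$ of at most $h$ nodes each, there is a chain on $V$ with defect at most $cn/K$. For fixed $h$ it can be found in polynomial time.*

Each prefix of a chain on $V$ gives a survivable clustering, and a cell with $s$ nodes skips only $s-1$ sizes. We therefore obtain the following.

**Corollary.** *Under the hypotheses of the Theorem:*

1. *A survivable clustering of size exactly $t$ exists for all but at most $cn/K$ of the integers $t\in\{1,\dots,n-1\}$.*
2. *For every real $t\in[0,n]$, some survivable clustering has size within $cn/K$ of $t$.*

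In particular, both clusters can be given between $L$ and $U$ nodes whenever $L\le n/2-cn/K$ and $U\ge n/2+cn/K$.

### Known Results Used

We use Menger's theorem and its fan version freely, see Diestel (2017). Adding a node with at least $k$ neighbors to a $k$-connected graph preserves $k$-connectivity. An *ear* of a set $W$ is a path with two distinct ends in $W$ and no other node in $W$. Adding an ear preserves 2-connectivity. We also need four published results.

**(F1)** A graph of average degree at least $4k$ has a $k$-connected subgraph (Mader 1972).

**(F2)** In a $10k$-connected graph, any $k$ disjoint pairs of nodes can be joined by $k$ disjoint paths, one for each pair (Thomas and Wollan 2005).

**(F3)** Let $D$ and $W$ be node sets of a graph. Call $I\subseteq W$ *linked* if there are $|I|$ disjoint paths from $D$ to $I$, each meeting $D$ only in its first node and $W$ only in its last node. One-node paths are allowed. Then the linked sets are the independent sets of a matroid (Perfect 1968). By Menger's theorem, its rank in a $k$-connected graph is at least $\min\{k,|D|,|W|\}$.

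**(F4)** A $k$-connected graph with $p$ nodes has a $k$-connected spanning subgraph with at most $kp$ edges, which can be found in polynomial time (Nagamochi and Ibaraki 1992).

Throughout the paper we put

$$\ell=11(2h+2),\qquad r=4\ell+2. \tag{2.3}$$

## 3. Analysis of Cluster Chains

### 3.1. Starting and Completing a Clustering

We first route two cycles through given nodes.

**Proposition 1.** *Let $X_1,X_2$ be disjoint nonempty node sets of an $\ell$-connected graph, with $|X_1|+|X_2|\le 2h+2$. Then there are disjoint cycles $\Gamma_1\supseteq X_1$ and $\Gamma_2\supseteq X_2$.*

**Proof.** Let $X=X_1\cup X_2$. Every degree is at least $\ell>3|X|$. So each $x\in X$ can be given two neighbors $x',x''\notin X$, with all these neighbors distinct. Order each $X_i$ cyclically, and pair $x''$ with $y'$, where $y$ is the successor of $x$. If $X_i=\{x\}$, then $y=x$.

After $X$ is deleted, the graph is still $10|X|$-connected, so (F2) joins the pairs by disjoint paths. Together with the paths $x'xx''$ they form the two cycles. ∎

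The next step is the maximality argument used by Thomassen (1983).

**Proposition 2.** *In a 3-connected graph, any two disjoint 2-connected sets extend to a partition of all the nodes into two 2-connected sets.*

**Proof.** Take disjoint 2-connected extensions $A,B$ with $A\cup B$ maximal. A node outside $A\cup B$ has a fan of three paths to $A\cup B$. Two of these end in the same set and form an ear of it, contrary to maximality. ∎

Thus every $\ell$-connected set containing the hubs has a chain with two cells.

### 3.2. Splitting a Cell

A cell may be attached to one of its sides by only two paths. The matroid in (F3) lets us reroute these paths so that they avoid two paths to the other side.

**Proposition 3.** *Suppose that $Y$ is $\ell$-connected, and that a cell $C$ of a chain on $Y$ contains an $\ell$-connected set $D$. Then $C$ can be divided into two consecutive cells, each containing a cycle, so that the result is again a chain on $Y$.*

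**Proof.** We work in $G[Y]$. Let $P$ be the union of the cells before $C$, and $Q$ the union of those after it. It suffices to find disjoint 2-connected sets

$$B_1\supseteq P\cup H_1,\qquad B_2\supseteq Q\cup H_2, \tag{3.1}$$

each containing a cycle in $D$. Indeed, Proposition 2 extends them to a partition $(B_1',B_2')$ of $Y$. We replace $C$ by $C\cap B_1'$ followed by $C\cap B_2'$. The only new prefix is $B_1'$, and the only new suffix is $B_2'$.

*Case 1: $C$ is not an end cell.* Apply (F3) to $D$ and $W=P\cup Q$. Since $P\cup C$ is 2-connected, $P$ contains a linked pair. Likewise $Q$ contains a linked pair. The rank is at least 6, since $|P|,|Q|\ge3$.

Extend the pair in $P$ to a basis. If this basis has at least two elements in $Q$, we have a linked set with two elements in $P$ and two in $Q$. Otherwise the basis has at least four elements in $P$. Augmenting the pair in $Q$ by two of these again gives such a set.

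We now have four disjoint paths from $D$, two ending in $P$ and two in $Q$. By Proposition 1 there are disjoint cycles $\Gamma_1,\Gamma_2$ in $D$, where $\Gamma_1$ contains the first nodes of the paths to $P$ and $\Gamma_2$ contains the first nodes of the paths to $Q$. Let $B_1$ consist of $P$, $\Gamma_1$ and the two paths between them, and define $B_2$ in the same way. These sets satisfy (3.1).

*Case 2: $C$ is an end cell.* By symmetry let $P=\emptyset$. Then $C$ is 2-connected and contains $H_1$. Choose a neighbor in $C$ for each node of $H_1$, and let $H^+$ consist of $H_1$ and these neighbors.

Let $Z$ be a smallest set of nodes meeting every path from $H^+$ to $D$ in $G[C]$. Then $1\le|Z|\le2h$. Let $A$ be the set of nodes reachable from $H^+\setminus Z$ in $G[C]-Z$. We have $H^+\subseteq A\cup Z$ and $A\cap D=\emptyset$. Moreover,

$$\text{a path in } G[C] \text{ from } A\cup Z \text{ to } D \text{ meets } Z, \text{ and stays in } A \text{ until it first does so.} \tag{3.2}$$

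Apply (F3) to $D$ and $W=Z\cup Q$. By Menger's theorem in $G[C]$, the set $Z$ is linked. The rank is at least $\min\{\ell,|Z|+3\}\ge|Z|+2$. So $Z$ extends to a linked set by two nodes of $Q$. This gives disjoint paths from $D$: one path $R_z$ to each $z\in Z$, and two paths to $Q$.

None of these paths meets $A$. Their last nodes lie in $W$, and their other nodes are joined to $D$ in $G[C]-Z$.

By Proposition 1, take disjoint cycles $\Gamma_1,\Gamma_2$ in $D$, with $\Gamma_1$ through the first nodes of the paths $R_z$ and $\Gamma_2$ through the first nodes of the other two paths. Let $B_2$ consist of $Q$, $\Gamma_2$ and those two paths. Let $J$ be the subgraph induced by $A$, $\Gamma_1$ and the paths $R_z$. Then $B_2$ is 2-connected and disjoint from $J$.

We claim that for each $s\in H_1$ and each node $w\ne s$, there is a path from $s$ to $\Gamma_1$ in $J-w$.

- Suppose that $w\in A$. Take a path from $s$ to $D$ in $G[C]-w$. Follow it to its first node $z$ in $Z$, and continue along $R_z$.
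- Suppose that $w\notin A$. Choose $z_0\in Z$ so that $w$ lies on no $R_z$ with $z\ne z_0$. Start at $s$, and if $s=z_0$, first step to its chosen neighbor. Then follow a path to $D$ in $G[C]-z_0$ up to its first node $z$ in $Z$, and continue along $R_z$.

By (3.2), both routes lie in $J$ and avoid $w$. This proves the claim.

By Menger's theorem, each $s\in H_1$ lies on $\Gamma_1$ or on an ear of $\Gamma_1$ in $J$. The union $B_1$ of $\Gamma_1$ and these ears is 2-connected, since it is a union of 2-connected graphs that all contain $\Gamma_1$. Thus (3.1) holds. ∎

### 3.3. Inserting Nodes

The next proposition is the main step. Its bound does not depend on the number of inserted nodes.

**Proposition 4.** *Let $Y$ be $\ell$-connected and have a chain of defect $\mu$. Let $X\subseteq V\setminus Y$ be a set of nodes each having at least $r$ neighbors in $Y$. Then $Y\cup X$ has a chain of defect at most $6\mu$.*

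**Proof.** Delete all edges inside $X$. A chain in the resulting graph is also a chain in $G$. For every $X'\subseteq X$, the set $Y\cup X'$ is still $\ell$-connected.

Call the one-node cells of the given chain *old singletons*. Let $N$ be the union of its other cells, so that $|N|=\mu$. A chain on $Y\cup X'$, where $X'\subseteq X$, is *admissible* if

- each of its cells meets $Y$;
- its restriction to $Y$ arises from the given chain by dividing cells into consecutive parts; and
- each old singleton is still a cell.

The given chain is admissible. Choose $X'$ and an admissible chain $(C_1,\dots,C_m)$ on $Y\cup X'$ with $m$ as large as possible. Put $P_i=C_1\cup\dots\cup C_i$.

*Step 1: we may assume that $|X'|\le4\mu$.*

Let $i<m$, and suppose that $C_i$ is not an old singleton. We grow a 2-connected subset of $P_i$ until it contains $C_i\cap Y$. We start with $P_{i-1}$ if $i>1$, and with a cycle in $C_1$ if $i=1$. While some $v\in C_i\cap Y$ is missing, we add an ear through $v$ inside $P_i$. Such an ear exists because $P_i$ is 2-connected. Mark all nodes of $X$ on the starting cycle and on these ears, including the ends of the ears.

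No two nodes of $X$ are adjacent. Hence an ear with $j\ge1$ inner nodes in $Y$ has at most $j+1\le2j$ nodes in $X$. The starting cycle has at most as many nodes in $X$ as in $Y$. So at most $2|C_i\cap Y|$ nodes are marked for $C_i$. Carry out the symmetric marking for the suffixes. In total, at most $4|N|=4\mu$ nodes are marked.

Delete the unmarked nodes of $X'$. We show by induction on $i<m$ that what remains of $P_i$ is 2-connected.

- If $C_i$ is an old singleton, its node has two earlier neighbors in the given chain. They lie in $P_{i-1}\cap Y$ and were not deleted.
- Otherwise, all nodes of the chosen ears, and of the starting cycle if $i=1$, remain. With what remains of $P_{i-1}$ they form a 2-connected set containing $P_i\cap Y$. Any other remaining node of $C_i$ belongs to $X$. It has two neighbors in $P_i$, and these lie in $Y$.

The suffixes are treated in the same way. No cell loses a node of $Y$, so the chain is still admissible and still has $m$ cells.

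*Step 2: few unused nodes have many neighbors in one cell.*

Let $X_i$ be the set of nodes of $X\setminus X'$ having at least $4\ell$ neighbors in $C_i$. It is empty when $C_i$ is an old singleton. We claim that

$$|X_i|<|C_i\cap Y|\quad\text{for all } i. \tag{3.3}$$

Suppose that (3.3) fails for some $i$. The subgraph induced by $X_i\cup(C_i\cap Y)$ has at least $4\ell|X_i|$ edges and at most $2|X_i|$ nodes. By (F1) it contains an $\ell$-connected set.

Add $X_i$ to the cell $C_i$. This preserves (2.2), since each added node has two neighbors in $C_i$. Now split the enlarged cell by Proposition 3. Each of the two new cells contains a cycle, and hence meets $Y$. We obtain an admissible chain with $m+1$ cells, a contradiction. This proves (3.3).

It follows that $|X_1\cup\dots\cup X_m|\le\mu$. Add each node of this union to one cell $C_i$ for which it lies in $X_i$. This preserves (2.2). The cells other than the old singletons now contain at most $\mu+4\mu+\mu=6\mu$ nodes.

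*Step 3: every remaining node becomes a cell by itself.*

Let $x\in X$ be a node not yet placed. It has at least $4\ell+2$ neighbors, and at most $4\ell-1$ of them lie in any one cell. Let $i(x)$ be the least index $i$ such that the first $i$ cells contain two neighbors of $x$. These cells contain at most $1+(4\ell-1)=4\ell$ neighbors of $x$, so the later cells contain at least two. In particular, $i(x)<m$.

Insert $\{x\}$ between $C_{i(x)}$ and $C_{i(x)+1}$. Do this for all such $x$ simultaneously, ordering nodes with the same index arbitrarily. Each new prefix consists of a prefix from Step 2 together with nodes having at least two neighbors in it. The same is true of the suffixes. So the result is a chain on $Y\cup X$, and its defect is at most $6\mu$. ∎

### 3.4. A Small Backbone

It remains to find a small $\ell$-connected set from which all other nodes can be inserted. The construction follows the usual approach to connected dominating sets, in which a small set is joined up by short paths; compare Caro and Yuster (2003). Requiring domination in one round would cost a factor of $\log K$, so we allow two rounds. Put

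$$\beta=3r\bigl(1+4\ell(r+1)\bigr)^{\ell}. \tag{3.4}$$

**Proposition 5.** *If $G$ is $K$-connected with $K\ge2r$, then there is a partition $V=S\cup X^1\cup X^2$ such that*

1. *$S$ is $\ell$-connected, contains $H_1\cup H_2$, and has at most $\beta n/K$ nodes;*
2. *each node of $X^1$ has at least $r$ neighbors in $S$;*
3. *each node of $X^2$ has at least $r$ neighbors in $S\cup X^1$.*

*The sets $X^1$ and $X^2$ may be empty.*

**Proof.** See Appendix.

## 4. Overview of the Algorithm

We now prove the Theorem with $c=36\beta$. Note that $c\ge2r$.

First construct $S$, $X^1$ and $X^2$ by Proposition 5. By Propositions 1 and 2, the set $S$ has a chain with two cells, whose defect is $|S|$.

Insert $X^1$ by Proposition 4. This gives a chain on $S\cup X^1$ with defect at most $6|S|$. The set $S\cup X^1$ is $\ell$-connected because $r\ge\ell$, so Proposition 4 applies again to $X^2$. We obtain a chain on $V$ with defect at most

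$$36|S|\le cn/K. \tag{4.1}$$

For the running time, fix $h$. The choice of a largest $m$ in Proposition 4 can be replaced by a loop. We prune the current admissible chain as in Step 1 and test (3.3). If the test fails, we split a cell as in Step 2 and repeat. Each repetition adds a cell, so there are at most $n$ of them. At termination $|X'|\le4\mu$ and (3.3) holds, which is all that the rest of the proof uses.

The fans, the separators and the augmentations in (F3) are maximum flow computations. An $\ell$-connected subgraph is found by recursively dividing a graph at separators of fewer than $\ell$ nodes, keeping the separator on both sides and discarding pieces with at most $\ell$ nodes. The sum of $(\text{size}-\ell+1)$ over the two sides does not exceed its value for the divided piece, so there are $O(n)$ divisions. Proposition 1 needs at most $2h+2$ disjoint paths with given ends, which can be found in polynomial time for fixed $h$ (Robertson and Seymour 1995). The construction in the Appendix uses a greedy procedure, breadth-first search and (F4). This completes the proof of the Theorem. ∎

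## 5. Worst-Case Instances

### 5.1. The Number of Exceptional Sizes

Two distant hubs force their cluster to be large. This shows that the order of the bound in the Corollary cannot be improved when $h\ge2$.

**Proposition 6.** *For all $K\ge2$ and $p\ge3$, there is a $K$-connected graph with $n=pK$ nodes and two hubs per cluster in which at least $2n/K-3$ of the sizes $1,\dots,n-1$ are not attained by any survivable clustering.*

**Proof.** Take disjoint cliques $L_1,\dots,L_p$ of $K$ nodes each, and join consecutive cliques completely. Deleting fewer than $K$ nodes leaves every clique nonempty, so the graph is $K$-connected. Give each cluster one hub in $L_1$ and one in $L_p$.

A 2-connected cluster contains two internally disjoint paths between its hubs. It therefore has at least two nodes in each of $L_2,\dots,L_{p-1}$, and at least $2p-2$ nodes in all. ∎

### 5.2. Compatibility Constraints

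If only a bounded number of nodes take part in incompatible pairs, we may fix any permissible assignment of these nodes and add them to $H_1$ and $H_2$. The Theorem then applies. It does not extend to general compatibility graphs, even very dense ones.

**Proposition 7.** *For every $K\ge2$ there is a $K$-connected graph with a set of pairwise disjoint incompatible pairs such that no partition into two 2-connected sets separates all the pairs.*

**Proof.** Take a clique $Z$ with $2K-1$ nodes. For each $K$-element set $T\subseteq Z$, add two incompatible nodes, each with neighborhood $T$. This graph is $K$-connected.

In any partition into two sets, one of them contains some $K$-element set $T\subseteq Z$. If the pair belonging to $T$ is separated, one of its nodes lies in the other set and has no neighbor there. ∎

## 6. Concluding Remarks

This paper showed that, for two clusters, connectivity independent of the size of the network reconciles survivability, prescribed hubs and size requirements. With two hubs per cluster, the worst-case number of unattainable sizes is of order $n/K$ when $K$ and $n/K$ are large. Since the clusterings are nested, a planner can also rebalance the two local networks along the chain without losing survivability. All but $O(n/K)$ nodes are transferred one at a time.

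The result falls short of a full survivable version of the Győri–Lovász theorem in three ways. First, it treats two clusters only. The parts it produces are merely 2-connected, so the Theorem cannot be applied to them again. Second, it does not give $k$-connected clusters for $k\ge3$, because the paths used in Proposition 3 would then need further support. Third, it bounds the number of exceptional sizes without locating them. We do not know whether they always lie within $O(n/K)$ of $0$ or $n$, as the excluded sizes in Proposition 6 do.

The constant $c$ is very large and has not been optimized. The Theorem therefore gives no guarantee for sparse conduit networks such as those tested by Park et al. (2000).

## Appendix: Proof of Proposition 5

*A seed set.* Given $\Sigma\subseteq V$, call a node *covered* if it lies in $\Sigma$ or has at least $r$ neighbors in $\Sigma$. Start with any set $\Sigma$ of $\ell+1$ nodes that contains the hubs. While some $v\notin\Sigma$ has fewer than $r$ covered neighbors, add $v$ to $\Sigma$.

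Such a node has more than $K-r\ge K/2$ uncovered neighbors. Adding it increases

$$\sum_{u\in V}\min\{r,\ \text{number of neighbors of } u \text{ in }\Sigma\}$$

by more than $K/2$. This sum never exceeds $rn$. Since $\ell+1\le r$ and $n>K$, the final set satisfies

$$|\Sigma|\le \ell+1+2rn/K\le 3rn/K.$$

From now on, "covered" refers to this final set. Every node outside $\Sigma$ has at least $r$ covered neighbors.

*Raising the connectivity.* We construct sets $\Sigma=S_0\subseteq S_1\subseteq\dots\subseteq S_\ell$ such that $S_j$ is $j$-connected and

$$|S_{j+1}|\le\bigl(1+4\ell(r+1)\bigr)|S_j|. \tag{A.1}$$

Suppose that $S_j$ is given, with $j<\ell$. Define a graph $F$ on $S_j$ by joining two nodes whenever $G$ has a path between them with at most five edges and no inner node in $S_j$. We show that $F$ is $(j+1)$-connected. It has at least $\ell+1>j+1$ nodes.

Let $Z\subseteq S_j$ with $|Z|\le j$. Every $v\in V\setminus Z$ has a path in $G-Z$ with at most two edges which ends at a node $\pi(v)\in S_j$ and has no other node in $S_j$. For $v\in S_j$, take $\pi(v)=v$. Otherwise $v$ has a covered neighbor $u\notin Z$, because $r>j$. Either $u\in S_j$, or $u$ has a neighbor in $\Sigma\setminus Z$.

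For each edge $vv'$ of $G-Z$, the nodes $\pi(v)$ and $\pi(v')$ are equal or adjacent in $F-Z$. Since $G-Z$ is connected, so is $F-Z$. Thus $F$ is $(j+1)$-connected.

By (F4), $F$ has a $(j+1)$-connected spanning subgraph $F'$ with at most $\ell|S_j|$ edges. Choose a corresponding path of $G$ for each edge of $F'$, and let $I$ be the set of their inner nodes. Then $|I|\le4\ell|S_j|$. Form $S_{j+1}$ from $S_j\cup I$ by adding $r$ covered neighbors of each node of $I$. This gives (A.1).

To see that $S_{j+1}$ is $(j+1)$-connected, let $Z\subseteq S_{j+1}$ with $|Z|\le j$. The set $S_j\setminus Z$ lies in one component of $G[S_{j+1}]-Z$:

- If $Z\subseteq S_j$, then $F'-Z$ is connected and the paths corresponding to its edges avoid $Z$.
- Otherwise $|Z\cap S_j|<j$, and $G[S_j]-Z$ is itself connected.

Every covered node outside $\Sigma$ has a neighbor in $\Sigma\setminus Z$. Every node of $I$ has a covered neighbor in $S_{j+1}\setminus Z$. Hence $G[S_{j+1}]-Z$ is connected.

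*The partition.* Put $S=S_\ell$. By (A.1) and (3.4), $|S|\le\beta n/K$. Let $X^1$ be the set of covered nodes outside $S$, and let $X^2=V\setminus(S\cup X^1)$. Each node of $X^1$ has at least $r$ neighbors in $\Sigma\subseteq S$. Each node of $X^2$ has at least $r$ covered neighbors, all of which lie in $S\cup X^1$. ∎
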